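# A Coordinate-by-Coordinate Proof of Convergence for Resilient Learning with Heterogeneous Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

HGO is a distributed learning algorithm in which slow devices send only part of their gradients and Byzantine devices send arbitrary values. Its main guarantee is linear convergence, up to a statistical error, on strongly convex losses. We give a short, self-contained proof of this guarantee, with the same rate, statistical error and range of learning rates. The proof compares the squared error of each updated coordinate with the square of the corresponding partial derivative. It consists of one scalar lemma and a chain of three inequalities. It needs neither the geometric argument and case distinction of the original analysis, nor the splitting of the update into bias and noise used in the theory of biased SGD. The same chain gives the non-convex guarantee and weakens the condition for Byzantine tolerance.

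## 1 Introduction

Personal devices that train a common model differ in speed and in the data they hold, and some of them may be faulty. Boubouh et al. [4] designed HGO to handle these three difficulties together. The server announces a random order of the coordinates, and each worker computes as many partial derivatives as time permits. The server then applies a robust aggregation rule to each coordinate for which it has enough answers.

The analysis in [4] asks whether the expected update is a descent direction. The answer depends on the current iterate, which leads to an angle estimate and a partition of the parameter space. A more recent approach treats the aggregate as an inexact gradient [6] and applies a theorem on biased SGD [1]. For a random update, this requires separate control of its bias and its noise.

Both approaches study the mean of the update. We observe that the mean is never needed. The change in loss is bounded by a sum with one term per updated coordinate, and each term contains exactly the squared error that robustness controls.

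**Summary of Key Contributions:**

1. We prove the strongly convex theorem [4, Theorem 1] directly from the assumptions, with no loss in the constants and no appeal to outside results.
2. The same calculation gives the non-convex bound [4, Theorem 2] for any schedule of learning rates fixed in advance.
3. In the condition for Byzantine tolerance, a Euclidean norm over the updated coordinates is replaced by a maximum.

The ingredients are classical, and our contribution is an arrangement that makes the intermediate results unnecessary.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the complete proofs, Section 5 credits earlier work, and Section 6 concludes. The statement in [4] leaves three points open to interpretation. We follow its proof on each, and Appendix A shows that the alternative readings are false. The proofs do not use the appendix.

## 2 Preliminaries

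### 2.1 Model setting

There are $n$ workers, of which at most $f$ are Byzantine. The others form the set $\mathcal C$ of correct workers. Worker $i$ holds a finite dataset $\mathcal S_i$, and these datasets are disjoint. Given a loss $l(w,x)$ differentiable in $w\in\mathbb R^d$, the objective is

$$\mathcal L(w)=\frac1{|X_{\mathcal C}|}\sum_{x\in X_{\mathcal C}}l(w,x),\qquad X_{\mathcal C}=\bigcup_{i\in\mathcal C}\mathcal S_i .$$

We write $\mathcal L^*=\inf\mathcal L$, and $\partial_j$ for the $j$-th partial derivative in $w$.

A correct worker $i$ draws $s_i$ points of $\mathcal S_i$ uniformly without replacement. We denote by $G_{i,j}(w)$ the average of $\partial_j l(w,x)$ over this mini-batch. As in [4], set

$$\frac1{s_i'}=\frac{|\mathcal S_i|-s_i}{s_i(|\mathcal S_i|-1)},$$

with $1/s_i'=0$ when $s_i=|\mathcal S_i|$.

### 2.2 Robust aggregation

Fix a quorum size $v>f$. A rule AR maps $v$ or more real numbers to one real number.

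**Definition 1** ([4]). *The rule AR is $\Delta$-robust at $w$ if, for every $j\in[d]$ and every set $\mathcal Q$ of at least $v$ workers,*

$$\mathbb E\Big[\big(\mathrm{AR}(G_{i,j}(w);\,i\in\mathcal Q)-\partial_j\mathcal L(w)\big)^2\Big]\le\frac{\Delta}{|\mathcal C\cap\mathcal Q|}\sum_{i\in\mathcal C\cap\mathcal Q}\mathbb E\Big[\big(G_{i,j}(w)-\partial_j\mathcal L(w)\big)^2\Big],$$

*whatever values $G_{i,j}(w)$ the Byzantine workers supply.*

Throughout, AR is $\Delta$-robust at the iterates of the algorithm.

### 2.3 Assumptions

The assumptions are those of [4]. Each is stated for all $w,h\in\mathbb R^d$, $j\in[d]$ and $i\in\mathcal C$, with finite nonnegative constants and $\mu>0$.

**Assumption 1** (Smoothness). $\ |\partial_j\mathcal L(w+h)-\partial_j\mathcal L(w)|\le L_j\|h\|$.

**Assumption 2** (Strong convexity). $\ \mathcal L(w+h)\ge\mathcal L(w)+\langle\nabla\mathcal L(w),h\rangle+\frac\mu2\|h\|^2$.

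**Assumption 3** (Bounded bias). $\ |\mathbb E_{x\sim\mathcal S_i}[\partial_jl(w,x)]-\partial_j\mathcal L(w)|\le\delta_{i,j}$.

**Assumption 4** (Non-uniform variance). $\ \mathrm{Var}_{x\sim\mathcal S_i}[\partial_jl(w,x)]\le M_w+Q_w(\partial_j\mathcal L(w))^2$.

We use the first two in their usual forms. Let $L_{\mathcal B}=\sum_{j\in\mathcal B}L_j$. If $h$ vanishes outside $\mathcal B$, then

$$\mathcal L(w+h)-\mathcal L(w)-\langle\nabla\mathcal L(w),h\rangle=\int_0^1\sum_{j\in\mathcal B}h_j\big(\partial_j\mathcal L(w+th)-\partial_j\mathcal L(w)\big)\,dt\le\frac{L_{\mathcal B}}2\|h\|^2,\tag{1}$$

because Assumption 1 bounds the $j$-th summand by $tL_j\|h\|^2$. Minimizing both sides of Assumption 2 over $h$ gives the Polyak–Łojasiewicz inequality

$$\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L^*).\tag{2}$$

## 3 The Algorithm

Starting from a fixed $w_1$, iteration $k$ of HGO runs as follows.

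1. The server draws a fresh uniform permutation $\pi_k$ of $[d]$ and sends $(w_k,\pi_k)$ to $q\ge v$ randomly selected workers.
2. Each selected correct worker $i$ draws a mini-batch and returns $G_{i,j}(w_k)$ for the first $b_i$ indices $j$ of $\pi_k$. The number $b_i$ is set by its speed and batch size. A Byzantine worker returns any values for a prefix of its choice.
3. Let $\mathcal Q_j$ be the set of workers that reported coordinate $j$. The block $\mathcal B_k=\{j:|\mathcal Q_j|\ge v\}$ is a prefix of $\pi_k$.
4. The server sets $w_{k+1}=w_k-\gamma a$. For $j\in\mathcal B_k$, the entry $a_j$ is the output of AR on the values reported for $j$. The other entries are zero.

We call the permutation, the selected workers and the message lengths the *reporting pattern* of the iteration. Given the past and this pattern, the mini-batches are independent and uniform. This is the model used in [4, (21) and (30)], where the block and the reporting sets are held fixed while averaging over mini-batches. Thus Byzantine message lengths may depend on the past and on $\pi_k$, and Byzantine values may also depend on the current mini-batches.

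## 4 Theoretical Guarantees

At iteration $k$, for $j\in\mathcal B_k$, let $\mathcal C_j=\mathcal C\cap\mathcal Q_j$ and

$$\alpha_{k,j}=\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j}\Big(\frac{M_{w_k}}{s_i'}+\delta_{i,j}^2\Big),\qquad\beta_{k,j}=\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j}\frac{Q_{w_k}}{s_i'}.$$

Fix an integer $b\ge1$ and numbers $A,B$ such that, almost surely, for all $k\le T$,

$$|\mathcal B_k|\ge b,\qquad\sum_{j\in\mathcal B_k}\alpha_{k,j}\le A,\qquad\max_{j\in\mathcal B_k}\beta_{k,j}\le B.\tag{3}$$

**Remark 1.** The constants of [4] are $b=\min_k|\mathcal B_k|$, $A=\max_kA_{w_k}$ and $B=\max_kB_{w_k}$, taken in the worst case over executions. Here, as defined in its Lemma 2,

$$A_{w_k}=\sum_{j\in\mathcal B_k}\alpha_{k,j},\qquad B_{w_k}=\Big(\sum_{j\in\mathcal B_k}\beta_{k,j}^2\Big)^{1/2}.$$

These constants satisfy (3), so Theorem 1 below contains [4, Theorem 1].

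### 4.1 Convergence analysis

We first bound the error of one worker on one coordinate.

**Lemma 1.** *Under Assumptions 3 and 4, for all $i\in\mathcal C$, $j\in[d]$ and $w\in\mathbb R^d$,*

$$\mathbb E\Big[\big(G_{i,j}(w)-\partial_j\mathcal L(w)\big)^2\Big]\le\delta_{i,j}^2+\frac{M_w+Q_w(\partial_j\mathcal L(w))^2}{s_i'}.$$

*Proof.* List $\mathcal S_i$ in uniformly random order $x_1,\dots,x_m$, and let $e_r=\partial_jl(w,x_r)-\partial_j\mathcal L(w)$. The left-hand side is $\varphi(s_i)$, where $\varphi(s)=\mathbb E[(e_1+\dots+e_s)^2]/s^2$. Note that $\varphi(m)$ is the square of the bias in Assumption 3, and $\varphi(1)-\varphi(m)$ is the variance in Assumption 4. This settles the case $m=1$.

For $m\ge2$, symmetry gives $\varphi(s)=\frac1s\mathbb E[e_1^2]+(1-\frac1s)\mathbb E[e_1e_2]$, which is affine in $1/s$. Interpolating between $s=m$ and $s=1$,

$$\varphi(s_i)=\varphi(m)+\frac{1/s_i-1/m}{1-1/m}\big(\varphi(1)-\varphi(m)\big),$$

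and the fraction equals $1/s_i'$. □

**Theorem 1** (Strongly convex). *Let Assumptions 1–4 and (3) hold, with $\Delta B<1$. Let $\gamma>0$ satisfy $\gamma L_{\mathcal B_k}\le1$ almost surely for all $k\le T$. Then*

$$\mathbb E[\mathcal L(w_T)-\mathcal L^*]\le\Big(1-\frac bd\mu\gamma(1-\Delta B)\Big)^{T-1}\big(\mathcal L(w_1)-\mathcal L^*-H\big)+H,\qquad H=\frac{d\Delta A}{2b\mu(1-\Delta B)}.$$

*Proof.* Put $\rho=\frac bd(1-\Delta B)\in(0,1]$ and $g=\nabla\mathcal L(w_k)$. Let $\mathbb E_k$ be the expectation given everything before iteration $k$. Then

$$\begin{aligned}\frac2\gamma\,\mathbb E_k\big[\mathcal L(w_{k+1})-\mathcal L(w_k)\big]&\overset{\text{(i)}}\le\mathbb E_k\sum_{j\in\mathcal B_k}\big((a_j-g_j)^2-g_j^2\big)\\&\overset{\text{(ii)}}\le\Delta A-(1-\Delta B)\,\mathbb E_k\sum_{j\in\mathcal B_k}g_j^2\\&\overset{\text{(iii)}}\le\Delta A-\rho\|g\|^2,\end{aligned}\tag{4}$$

for the following reasons.

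(i) Take $h=-\gamma a$ in (1). Since $\gamma L_{\mathcal B_k}\le1$, the change in loss is at most $\frac\gamma2\sum_{j\in\mathcal B_k}(a_j^2-2a_jg_j)$.

(ii) Condition also on the reporting pattern. For $j\in\mathcal B_k$, Definition 1 and Lemma 1 bound the mean of $(a_j-g_j)^2$ by $\Delta(\alpha_{k,j}+\beta_{k,j}g_j^2)$. Now use (3).

(iii) An index $j$ belongs to $\mathcal B_k$ whenever it is among the first $b$ entries of $\pi_k$, which has probability $b/d$.

Let $u_k=\mathbb E[\mathcal L(w_k)-\mathcal L^*]$, which is finite by (4) and induction. Since $\Delta A=2\mu\rho H$, inequalities (4) and (2) give

$$u_{k+1}-H\le(1-\mu\gamma\rho)(u_k-H).$$

Comparing (1) with Assumption 2 shows that $\mu\le L_{\mathcal B_k}\le1/\gamma$. Hence $1-\mu\gamma\rho\ge0$, and iterating proves the theorem. □

The chain (4) does not use convexity, so it also gives the second guarantee.

**Theorem 2** (Non-convex). *Let Assumptions 1, 3, 4 and (3) hold, with $\Delta B<1$ and $\mathcal L^*>-\infty$. Let iteration $k$ use a deterministic rate $\gamma_k>0$ with $\gamma_kL_{\mathcal B_k}\le1$ almost surely, and put $\gamma=\min_{k\le T}\gamma_k$. Then*

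$$\min_{1\le k\le T}\mathbb E\|\nabla\mathcal L(w_k)\|^2\le\frac{2d(\mathcal L(w_1)-\mathcal L^*)}{Tb\gamma(1-\Delta B)}+\frac{d\Delta A}{b(1-\Delta B)}.$$

*Proof.* Write (4) with rate $\gamma_k$, multiply by $\gamma_k$, take expectations and sum over $k\le T$. The losses telescope, leaving

$$\rho\sum_k\gamma_k\,\mathbb E\|\nabla\mathcal L(w_k)\|^2\le2(\mathcal L(w_1)-\mathcal L^*)+\Delta A\sum_k\gamma_k.$$

Divide by $\rho\sum_k\gamma_k$ and use $\sum_k\gamma_k\ge T\gamma$. □

### 4.2 Discussing the simplification

#### 4.2.1 Squared errors vs descent directions

The proof in [4] keeps the coefficient $\gamma^2L_{\mathcal B_k}/2$ in front of $\|a\|^2$ when it expands the square. An inner product with coefficient $\gamma(1-\gamma L_{\mathcal B_k})$ is then left over. Bounding it takes Jensen's inequality and a trigonometric lemma valid only on a region $\mathcal W$. Trajectories that leave $\mathcal W$ form a second case, where the loss is estimated at an iterate outside $\mathcal W$ that need not be the last one.

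In step (i) we use $\gamma L_{\mathcal B_k}\le1$ first, so no inner product is left over. The lemma, the region and the second case all disappear.

#### 4.2.2 Coordinates vs inexact oracles

The shortest general route we know is the reduction of [6] to the theorem of [1]. To follow it for HGO, one would bound both the bias $\|\mathbb Ea-g\|^2$ and the noise $\mathbb E\|a-\mathbb Ea\|^2$. Each mixes the randomness of the block with that of the aggregate. Even then, [1] requires $\gamma\le1/((M+1)L)$, where $M$ is a relative noise coefficient and $L$ is the global smoothness constant. This does not cover all the rates allowed in Theorem 1.

Our proof needs neither estimate. After step (ii), every $g_j^2$ has a negative coefficient, so the block enters only through $\Pr(j\in\mathcal B_k)\ge b/d$. In particular, the block need not be uniform given its size, a property that Byzantine workers can destroy after seeing $\pi_k$.

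#### 4.2.3 Byzantine tolerance vs block size

Bounding each $\beta_{k,j}$ separately also removes the Cauchy–Schwarz step of [4, Lemma 2]. If all workers have the same $s_i'=s'$, the condition in [4] is $\Delta\sqrt{|\mathcal B_k|}\,Q_{w_k}/s'<1$. Ours has no factor $\sqrt{|\mathcal B_k|}$, so larger blocks do not make it harder to satisfy.

## 5 Related Work

The algorithm, the assumptions and the two convergence bounds are due to Boubouh et al. [4], whose proof is the only earlier one we know for HGO. Its angle condition goes back to Blanchard et al. [3]. Roberts and Smyth [11] simplified the convergence theory of [3], in which workers send whole gradients.

The closest precedent for our argument is Friedlander and Schmidt [5, Lemma 2.1]. Step (i) is their calculation for the step size $1/L$, restricted to a block. Versions for smaller steps appear in [1] and [9]. Combining a coordinate-sampling probability with (2) follows Karimi et al. [8]. The factor $1/s_i'$ is the classical finite-population correction, also used in [4, 5]. Our interpolation is a variant of the textbook device of taking the whole population as the sample [10].

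In the Byzantine setting, Allouah et al. [2] analyze robust gradient descent under heterogeneity with an absolute and a relative term. Gaucher et al. [6] recast that setting in terms of inexact oracles, and Ruan et al. [12] treat stochastic gradients. Gupta et al. [7] study a random mask shared by all workers. These works use a vector notion of robustness and do not cover workers that report different numbers of coordinates.

## 6 Conclusion

Both guarantees of HGO follow from the chain (4), whose three steps use smoothness, robustness and the random order of the coordinates. One extension is not covered here: [4] suggests adapting the learning rate to the realized block. The rate could then no longer be taken outside the expectation, as it is both in (4) and in [4, (34)].

## A Reading of the original statement

We adopted three conventions from the proof in [4]. Dropping any one of them makes the theorem false, already for $T=2$. In each example, $\mathcal L(w)-\mathcal L^*=\frac12\|w\|^2$, $\mu=L_j=1$ and $s_i=1$.

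### A.1 Averages are over the reporting workers

Lemma 2 of [4] defines $A_w$ and $B_w$ by averaging over $\mathcal C_j$. Equation (4) of [4] uses the same symbols for averages over all of $\mathcal C$, with $j$ ranging over $[d]$. The latter constants satisfy (3) when every $\mathcal C_j$ equals $\mathcal C$. In general they satisfy it after multiplication by $|\mathcal C|/(v-f)$, since $|\mathcal C_j|\ge v-f$. Without such a correction, the bound can fail.

Take $d=4$, $n=q=11$, $f=0$, $v=1$ and $\gamma=1/5$. Let AR be the mean, so that $\Delta=1$. Worker 1 reports four coordinates and the others report one. Worker $i$ holds two points, both with loss $\frac12\|w-z_i\|^2$, where $z_1=(1,1,1,1)$ and $z_i=-z_1/10$ for $i>1$.

From $w_1=0$, three coordinates move to $1/5$ and one stays at $0$. Thus $\mathcal L(w_2)-\mathcal L^*=3/50$. Averaging over $\mathcal C$ gives $A=2/5$, $B=0$, $b=4$ and $H=1/5$, so the bound would be $2/50$.

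### A.2 The constants are worst-case values

Modify the preceding example by taking $q=1$, all $z_i=0$ and $w_1\ne0$. Then $A=B=0$. Each coordinate is updated with probability $7/22$, so

$$\mathbb E\,\mathcal L(w_2)=\Big(1-\frac7{22}\cdot\frac9{25}\Big)\mathcal L(w_1)>\frac45\mathcal L(w_1).$$

An execution that selects worker 1 in both iterations has $\min_k|\mathcal B_k|=4$. Using this realized value for $b$ would give the false bound $\frac45\mathcal L(w_1)$.

### A.3 Message lengths do not depend on the current mini-batches

Take $d=400$, $n=q=4$, $f=1$, $v=3$ and $0<\gamma<1/400$. Two correct workers report all coordinates and the third reports one. Let AR be the median. It lies between the extreme correct values, so Definition 1 holds with $\Delta=3$.

Each correct worker holds 400 points with losses $\frac12\xi_x\|w\|^2$, where $\xi_x=-1$ for one point and $\xi_x=401/399$ for the rest. Then $\delta_{i,j}=M_w=0$ and $Q_w=4/399$. The constants of Remark 1 satisfy $A=0$ and $\Delta B\le240/399<1$, so the bound would force a strict decrease of the expected loss.

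Start at $w_1=(1,0,\dots,0)$. Suppose the Byzantine worker sends the whole vector $-w_1$ when a fast worker has drawn $\xi_x=-1$, and is silent otherwise. If coordinate 1 comes first in $\pi_1$, then $a_1\le401/399$. If it does not, then $a_1=-1$ with probability $1-(399/400)^2$, and $a_1=0$ otherwise. Hence

$$\mathbb E\,a_1\le\frac1{400}\cdot\frac{401}{399}-\frac{399}{400}\Big(1-\Big(\frac{399}{400}\Big)^2\Big)<0,$$

and $\mathbb E\,\mathcal L(w_2)\ge\frac12(1-\gamma\,\mathbb E\,a_1)^2>\mathcal L(w_1)$.
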